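# When Counterfactual Fairness in Expectation Is Cheap: Square-Root and Logarithmic Rates for Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual fairness constraint ties the use of a decision in one group to its reward in another group, where the learner may have no reason to try it. Existing algorithms for bandits with direct, indirect and spurious effect constraints therefore force exploration, and their regret and violation bounds balance at $T^{2/3}$. We show that this price can often be avoided when both quantities are measured in expectation over the run, even with no cancellation across rounds or contexts. We assume finitely many contexts, a known context distribution with full support, and the existence of a fair policy.

For two decisions, the worst-case rate is $\tilde\Theta(\min\{\sqrt{T/\rho},T^{2/3}\})$, where $\rho\ge0$ is a Slater margin that the learner need not know. For any number of decisions, one algorithm attains $O(\log T)$ on almost every instance, $\tilde O(T^{1/3})$ on average when the mean rewards have bounded conditional densities, and $\tilde O(T^{2/3})$ in the worst case. With three or more decisions these rates cannot be improved in general, the last two up to logarithms. The square-root and logarithmic bounds extend to logistic rewards. The expectation is essential: if violation is measured within each run, the rate is $\Omega(T^{2/3})$ even on average over instances.

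## 1. Introduction

Causal fairness analysis explains a disparity between two groups by tracing it to the mechanisms that produce it (Zhang & Bareinboim, 2018; Plečko & Bareinboim, 2024). Chen et al. (2026) brought this analysis to contextual bandits. Their learner draws each decision from a lottery. The counterfactual direct, indirect and spurious effects (Ctf-DE, Ctf-IE, Ctf-SE) of the drawn decision must be small on average.

These constraints give no feedback. Whether a decision is fair for one group depends on its reward in the other group, where it may be a poor choice. Estimating that reward to accuracy $\epsilon$ takes about $\epsilon^{-2}$ costly trials, and the remaining error costs $\epsilon T$ over $T$ rounds. The bounds of Chen et al. accordingly balance at $T^{2/3}$. At regret $\sqrt T$, they give violation $T^{3/4}$.

This calculation presumes that the learner must *estimate* the optimal fair lottery. To control expected violation, which is the criterion Chen et al. use in the non-parametric setting, it is enough to *sample* from it. Suppose a decision should be taken with an unknown probability $h$. Draw a uniform number $U$, and explore only until it is clear whether $U<h$. This takes about $|U-h|^{-2}$ trials, and $\mathbb E\min\{T,|U-h|^{-2}\}=O(\sqrt T)$.

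We determine how much this distinction is worth. The results below assume feasibility, known context statistics and coverage (Assumptions 1–3).

1. **Two decisions.** We turn any unconstrained contextual bandit algorithm into one whose expected violation and additional expected regret are $\tilde O(\min\{\sqrt{T/\rho},T^{2/3}\})$. It needs neither the margin $\rho$ nor a safe policy (Theorem 1). The dependence on $T$ and $\rho$ is optimal up to logarithms (Theorem 4).

2. **Any number of decisions.** Removing the bias of the estimated lottery gives $O(\log T)$ expected regret and violation on almost every non-parametric or logistic instance (Theorems 2 and 3). In the non-parametric setting, the same algorithm has average-case rate $\tilde O(T^{1/3})$ and worst-case rate $\tilde O(T^{2/3})$. Matching lower bounds hold for three or more decisions (Theorem 4).

3. **A separation.** These improvements are impossible for violation measured within each run (Theorem 5). For a constant margin, our two-decision algorithm attains the best within-run violation that its regret permits, up to logarithms.

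**Table 1.** Dependence on $T$ and $\rho$. Polynomial rates omit logarithms. $K$ is the number of decisions, and $\omega,T_0$ are tuning parameters. † Compares with the best fair action and charges every unfair action played.

| Setting | Result | Scope | Violation measured | Regret | Violation |
|---|---|---|---|---|---|
| Non-parametric | Chen et al. (2026) | worst case | in expectation | $T^{\max\{1/2,1-\omega\}}$ | $T^{\max\{(1+\omega)/2,1-\omega\}}$ |
| Logistic | Chen et al. (2026) | worst case | within run | $\sqrt T+T_0$ | $T_0+T/\sqrt{T_0}$ |
| Logistic | Huh et al. (2026)† | worst case | within run | $T^{2/3}$ | $T^{2/3}$ |
| Both | Theorem 1 | worst case, $K=2$ | in expectation | $\min\{\sqrt{T/\rho},T^{2/3}\}$ | same |
| Both | Theorems 2, 3 | almost every instance | in expectation | $\log T$ | same |
| Non-parametric | Theorem 2 | average case | in expectation | $T^{1/3}$ | same |

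### 1.1. Related Works

Counterfactually fair bandits were studied by Huang et al. (2022), who assume a known safe policy, and by Chen et al. (2025), whose $\sqrt T$ analysis needs factual and counterfactual confidence widths of the same order. The closest work is Chen et al. (2026), whose model and benchmark we adopt. Huh et al. (2026) prove that $T^{2/3}$ is minimax optimal when each unfair action is charged separately. That criterion excludes the averaging on which our results rest.

Sampling with a probability that one cannot compute is the subject of Bernoulli factories (Keane & O'Brien, 1994). Nacu & Peres (2005) obtain running-time tails of order $n^{-1/2}$ for Lipschitz functions and exponential tails for analytic ones, and our two rates mirror these. Comparing one uniform variable with shrinking bounds is a classical simulation device (see Łatuszyński et al., 2011). Dughmi et al. (2017) use factories to obtain exact incentive compatibility, and random thresholds also underlie replicable learning (Impagliazzo et al., 2022). Unbiased estimation of an approximating polynomial is standard in functional estimation (Lepski et al., 1999).

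Our setting differs in two ways. Every sample costs regret and fairness. The target lottery also lies on an unknown face of the simplex and can jump as the rewards vary.

**Preliminaries.** We write $[u]_+=\max\{u,0\}$, and $\mathrm{kl}$ for the divergence between Bernoulli laws. The notation $\tilde O$ hides logarithms and the logistic norm bound $S$. The history $\mathcal F_{t-1}$ includes the learner's random draws before round $t$. The horizon $T\ge2$ is known.

## 2. Problem Formulation

### 2.1. Causal Fairness Decomposition

In round $t$, a context $X_t=(A_t,W_t,M_t)$ is drawn independently from a distribution $P$ on a finite set $\mathcal X$. Here $A_t\in\{0,1\}$ is the protected attribute, $W_t$ a confounder and $M_t$ a mediator. The learner picks $d_t\in\mathcal D=\{0,\dots,K-1\}$. It receives a reward $y_t\in[0,1]$, drawn independently from a law that depends on $(X_t,d_t)$ and has unknown mean $\mu(X_t,d_t)$.

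Define
$$\psi_d(j,k,l)=\sum_{w,m}\mu((j,w,m),d)\,P(m\mid k,w)\,P(w\mid l).\tag{1}$$
With $a'=1-a$, the direct, indirect and spurious measures constrained by Chen et al. (2026) are
$$\begin{aligned}\Delta^{(1)}_d(a)&=\psi_d(a',a,a)-\psi_d(a,a,a),\\ \Delta^{(2)}_d(a)&=\psi_d(a',a,a)-\psi_d(a',a',a),\\ \Delta^{(3)}_d(a)&=\psi_d(a',a',a)-\psi_d(a',a',a').\end{aligned}$$
Each has the form $\sum_x v_{i,a}(x)\mu(x,d)$, where $v_{i,a}$ is a difference of two probability vectors. Put $g_i(a,d)=|\Delta_d^{(i)}(a)|\in[0,1]$.

### 2.2. Causally-Fair Learning in Expectation

Fix thresholds $c_1,c_2,c_3\in[0,1]$. A lottery $\pi$ on $\mathcal D$ is *fair* for group $a$ if $\langle\pi,g_i(a,\cdot)\rangle\le c_i$ for all $i$. For a context $x$ in group $a$, let $\mathrm{OPT}_x$ be the largest mean reward of a fair lottery, and set
$$\mathrm{reg}_x(\pi)=[\mathrm{OPT}_x-\langle\pi,\mu(x,\cdot)\rangle]_+,\qquad \mathrm{vio}_x(\pi)=\max_i\,[\langle\pi,g_i(a,\cdot)\rangle-c_i]_+ .$$
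Both functions are convex, take values in $[0,1]$, and are 1-Lipschitz in total variation.

Let $\pi_{t,x}$ be the law of $d_t$ given $\mathcal F_{t-1}$ and $X_t=x$. Then $\bar\pi_{t,x}=\mathbb E\pi_{t,x}$ is the law of $d_t$ given $X_t=x$ alone. We study
$$R=\sum_{t=1}^T\sum_xP(x)\,\mathrm{reg}_x(\bar\pi_{t,x}),\qquad V=\sum_{t=1}^T\sum_xP(x)\,\mathrm{vio}_x(\bar\pi_{t,x}).$$
These bound from above the expected regret and the expected cumulative violation of Chen et al. (2026), both of which allow cancellation across rounds and contexts.

A small $V$ says that the lottery each individual faces is nearly fair when the training data count as part of the randomization. It does not certify a particular run. For that purpose we also track
$$V^{\rm run}=\sum_{t=1}^T\sum_xP(x)\,\mathbb E\,\mathrm{vio}_x(\pi_{t,x})\ \ge V.$$

**Assumption 1 (Feasibility).** Each group has a fair lottery. Equivalently, the margins $\rho_a=\max_\pi\min_i\{c_i-\langle\pi,g_i(a,\cdot)\rangle\}$ are nonnegative. We write $\rho=\min_a\rho_a$.

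**Assumption 2 (Context Statistics).** The learner knows $P$, including the conditional probabilities in (1).

**Assumption 3 (Coverage).** One of the following holds.

- *Non-parametric setting:* $P(x)\ge\gamma_1>0$ for all $x$.
- *Logistic setting:* $\mu(x,d)=\sigma(f(x,d)^\top\theta)$, where $\sigma$ is the logistic function, $\|\theta\|_2\le S$ for a known $S$, and the known features $f(x,d)\in\mathbb R^J$ have norm at most 1. Moreover $\mathbb E[ff^\top]\succeq\gamma_2I$ under uniform decisions, with $\gamma_2>0$. We write $\kappa=1/\dot\sigma(S)$.

These are the assumptions of Chen et al. (2026), except that we also take the group proportions as known.

## 3. Binary Decisions with Counterfactual Fairness Constraints

Let $K=2$, and identify a lottery with its probability $u$ of decision 1. The fair lotteries for group $a$ form the interval on which the convex function
$$\phi_a(u)=\max_i\{(1-u)g_i(a,0)+u\,g_i(a,1)-c_i\},\qquad u\in[0,1],$$
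is nonpositive. Its minimum is $-\rho_a$.

### 3.1. Online Learning Algorithm

An *exploration round* plays a uniformly random decision.

**Proposition 1.** Under Assumptions 2 and 3, there are estimates $\hat g_{i,n}$ from the first $n$ exploration rounds and a known constant $C$ such that the event
$$\mathcal E=\{\,|\hat g_{i,n}(a,d)-g_i(a,d)|\le\epsilon_n\text{ for all }i,a,d\text{ and }n\le T\,\},\qquad\epsilon_n=\sqrt{C/n},$$
has probability at least $1-1/T$. One can take $C=16\ln(24T^2)/\gamma_1$ in the non-parametric setting and $C=\tilde O(J\kappa/\gamma_2)$ in the logistic setting.

Let $\hat\phi_{a,n}$ be the plug-in estimate of $\phi_a$, and let $\hat I=\{u:\hat\phi_{a,n}(u)\le\epsilon_n\}$. The *verdict* $\mathcal D_{a,n}(u)$ is a set of allowed decisions:

- $\{1\}$ if $u<\min\hat I$;
- $\{0\}$ if $u>\max\hat I$;
- $\{0,1\}$ if $u\in\hat I$ and either $\hat\phi_{a,n}(u)\le-\epsilon_n$ or the deadline $n\ge T(2\epsilon_n-\min\hat\phi_{a,n})$ has been reached.

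Otherwise group $a$ is *undecided* at $(n,u)$. If $\hat I$ is empty, the verdict is $\{0,1\}$.

The algorithm calls an unconstrained base learner whose expected regret over $T$ rounds is at most $R_0$ for every context distribution.

**Algorithm 1: Random-Threshold Fair Learning**

*Require:* a base learner and a warm-up length $1\le T_0\le T$.

1. Draw $U$ uniformly from $[0,1]$, and explore for $T_0$ rounds. Let $B$ be the set of $u$ for which some group is undecided at $(T_0,u)$.
2. If $U\notin B$, stop exploring. In each later round, draw $U_t$ uniformly from $[0,1]\setminus B$ and use the verdicts $\mathcal D_{a,T_0}(U_t)$.
3. If $U\in B$, explore until each group has received a verdict $\mathcal D_{a,n}(U)$ at some $n\ge T_0$. Use each group's first verdict in all remaining rounds.
4. Outside exploration, if the arriving group has one allowed decision, play it. Otherwise pass the round to the base learner.

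### 3.2. Regret and Constraint Violations Bounds

Define
$$\Gamma=\min\{\sqrt{CT/\rho},\ C^{1/3}T^{2/3}\},\qquad s_0=2\Gamma/T,$$
and write $[l_a(s),h_a(s)]=\{u:\phi_a(u)\le s\}$ for $s\ge0$.

**Proposition 2.** Under Assumption 1, the following hold on $\mathcal E$ for all $a$, $u$ and $n\le T$.

1. A verdict contains 1 if $u\le h_a(0)$ and excludes 1 if $u>h_a(s_0)$. It contains 0 if $u\ge l_a(0)$ and excludes 0 if $u<l_a(s_0)$.
2. If group $a$ is undecided at $(n,u)$, then $|\phi_a(u)|\le2\epsilon_n$ and $n<4T\max\{\rho_a,(C/T)^{1/3}\}$.
3. The set $\{u:|\phi_a(u)|\le2\epsilon_n\}$ has length at most $16\epsilon_n/\rho_a$.

**Theorem 1.** Let $K=2$. Under Assumptions 1–3, Algorithm 1 satisfies
$$R\le R_0+T_0+128\Gamma+1,\qquad V\le T_0+130\Gamma+1.$$
If $\rho>0$, it also satisfies $V^{\rm run}\le T_0+2\Gamma+1+\frac{64T}{\rho}\sqrt{C/T_0}$.

See Appendix A for the proofs.

**Remark 1.** One UCB learner per context gives $R_0=\tilde O(\sqrt{|\mathcal X|T})$. For logistic rewards, GLB-OMD gives $R_0=\tilde O(J\sqrt T+\kappa J^2)$ (Zhang et al., 2025), so no bound depends on $|\mathcal X|$. With a constant margin and $T_0=\lceil\sqrt T\rceil$, both $R$ and $V$ are $\tilde O(\sqrt T)$, while $V^{\rm run}=\tilde O(T^{3/4})$. The violation bounds hold for any base learner.

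## 4. Many Decisions with Counterfactual Fairness Constraints

For general $K$, the optimal lottery solves a linear program. Away from degenerate instances, it is an analytic function of the mean rewards. We identify that function and then estimate its value with exponentially small bias.

We begin with the non-parametric setting. Let $p\in[0,1]^J$ list the $J=|\mathcal X|K$ mean rewards. A *sweep* plays each decision in turn until every context has appeared with it. It keeps the first reward of each pair and rounds it randomly to a bit with the same mean.

A sweep thus returns independent Bernoulli$(p_j)$ bits. By the coupon collector bound, its expected length is at most $\tau=K(1+\ln|\mathcal X|)/\gamma_1$. In this section,
$$\iota=\lceil\log_2(2JT^2)\rceil,\qquad\epsilon_n=\sqrt{\iota/n}.$$

### 4.1. Debiased Online Estimation

Regard $\mu$ and $\Delta$ as functions of a parameter $z$ in the domain $\Omega=\mathbb R^J$. For each context $x$ in group $a$, and each choice of signs $s_{i,d}\in\{\pm1\}$, form the $5\times(K+4)$ tableau
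$$\begin{pmatrix}\mu(x,\cdot)&0&0\\ (s_{i,d}\Delta^{(i)}_d(a))_{i,d}&I_3&c\\ \mathbf 1^\top&0&1\end{pmatrix}.\tag{2}$$
When the signs agree with those of $\Delta$, this is the program defining $\mathrm{OPT}_x$, written with slack variables. Let $\mathcal Q$ be the set of all minors of these tableaux. It consists of $O(|\mathcal X|K^5)$ polynomials in $z$ of degree at most 4.

For a function with Taylor expansion $Q(z)=\sum_\alpha Q_\alpha(z-q)^\alpha$, put $\|Q\|_{q,r}=\sum_\alpha|Q_\alpha|r^{|\alpha|}$.

**Definition 1 (Stability Radius).** A point $q$ is *$(r,b)$-stable* if the box $\{z:\|z-q\|_\infty\le r\}$ lies in $\Omega$ and
$$\|Q-Q(q)\|_{q,r}\le b\,|Q(q)|\quad\text{for all }Q\in\mathcal Q.$$
The radius $r(p)$ is the supremum of the $r\in[0,1]$ for which $p$ is $(r,1/10)$-stable.

Given a center $q$ and bits $\xi_{j,1},\dots,\xi_{j,n}$ from $n\ge\iota$ fresh sweeps, define
$$H_{j,k}=\binom nk^{-1}\sum_{\substack{I\subseteq\{1,\dots,n\}\\|I|=k}}\ \prod_{s\in I}(\xi_{j,s}-q_j).$$
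This is an unbiased estimate of $(p_j-q_j)^k$.

For each context, choose a primal and dual feasible basis of the program at $q$. Let $F(z)=\sum_\alpha F_\alpha(z-q)^\alpha\in\mathbb R^K$ be the lottery part of its basic solution. The *debiased lottery* is
$$\hat F=\sum_{|\alpha|\le\iota}F_\alpha\prod_{j=1}^JH_{j,\alpha_j}.\tag{3}$$

**Algorithm 2: Debiased Fair Lotteries**

*Require:* $n_{\max}=\lceil\iota^{1/3}(T/\tau)^{2/3}\rceil$.

1. Perform sweeps $n=1,2,\dots$, keeping the empirical mean $q$. Stop when $n\ge\iota$ and $q$ is $(10\epsilon_n,1/9)$-stable, or when $n=n_{\max}$.
2. If the stability test was passed, perform $n$ fresh sweeps and compute (3) for each context.
3. Otherwise solve each context's program at $q$, with thresholds $c_i+2\epsilon_n$.
4. Play the resulting lotteries in all remaining rounds. Replace any output that is undefined or is not a probability vector by the uniform lottery.

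### 4.2. Regret and Constraint Violations Bounds

**Proposition 3.** Suppose that Assumption 1 holds, $n\ge\iota$, $\|q-p\|_\infty\le\epsilon_n$, and $q$ is $(10\epsilon_n,1/9)$-stable. Then, for each context, $F$ is defined and $F(p)$ is an optimal fair lottery. The lottery $\hat\pi$ produced by steps 2 and 4 satisfies $\|\mathbb E\hat\pi-F(p)\|_1\le3/T$, where the expectation is over the fresh sweeps.

Call a distribution on $[0,1]^J$ *$\nu$-smooth* if each coordinate, given the others, has a density bounded by $\nu$.

**Proposition 4.** In the non-parametric setting, if $p$ is $\nu$-smooth, then $\Pr(r(p)<s)\le Ds$ for all $s>0$, where $D=352\,\nu J^2(J+1)^3|\mathcal Q|$.

**Theorem 2.** In the non-parametric setting, under Assumptions 1–3, Algorithm 2 satisfies
$$R+V=O\Big(\min\Big\{\frac{\tau\iota}{r(p)^2},\ (\tau\iota)^{1/3}T^{2/3}\Big\}\Big)\tag{4}$$
with an absolute constant. Consequently, for any fixed $P$ and thresholds:

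1. $R+V=O(\log T)$ for Lebesgue-almost every feasible $p$, with a constant depending on the instance;
2. if $p$ is $\nu$-smooth, then $\mathbb E_p[(R+V)\mathbf 1\{p\text{ feasible}\}]=O(D(\tau\iota)^{2/3}T^{1/3})$.

The logarithmic bound needs only analyticity. Call a model *analytic* if it has two properties:

- $\mu$ and $\Delta$ are known real-analytic functions of a parameter $p$ in a connected open set $\Omega\subseteq(0,1)^J$;
- the learner can perform independent sweeps of finite expected length that return independent Bernoulli$(p_j)$ bits.

**Theorem 3.** In an analytic model, run Algorithm 2 with $n_{\max}=T$. Then $R+V=O(\log T)$ for almost every feasible $p$, with a constant depending on the instance. In particular, this holds for almost every feasible $\theta$ in the logistic setting under Assumptions 2 and 3.

See Appendix B for the proofs.

**Remark 2.** The sum (3) is computed once per context and has $\binom{J+\iota}{J}$ terms. This is polylogarithmic in $T$ for fixed $J$. We do not claim a running time polynomial in both.

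## 5. Lower Bounds

In this section $W$ and $M$ are constant, the groups are equally likely, rewards are Bernoulli, and $(c_1,c_2,c_3)=(1/4,1,1)$. Averages over a box of mean vectors use the uniform distribution.

**Theorem 4.**

1. Let $K=2$ and $0\le\rho\le1/8$. Every learner has $R+V\ge\frac1{256}\min\{\sqrt{T/\rho},T^{2/3}\}$ on some instance with margin $\rho$.
2. Let $K\ge3$. There is a box of instances, all with margin at least $1/5$, on which every learner has $R+V=\Omega(T^{2/3})$ in the worst case and $\Omega(T^{1/3})$ on average. If $R+V=O(T^b)$ on each instance of the box for some $b<1$, then $R+V=\Omega(\log T)$ on a nonempty open subset.

Thus a constant margin yields a worst-case $\sqrt T$ rate with two decisions, but not with three. A third decision allows two candidates whose ranking depends on rewards in the other group. Choosing the worse one causes a loss that no other run can offset.

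**Theorem 5.** Let $K=2$. There is a box of instances, all with margin at least $1/5$, on which every learner has $R+V^{\rm run}=\Omega(T^{2/3})$ on average. Moreover, for an absolute constant $c_0>0$, if $R\le\bar R$ throughout the box and $1\le\bar R\le c_0T^{2/3}$, then $V^{\rm run}=\Omega(T/\sqrt{\bar R})$ on some instance of the box.

See Appendix C for the proofs.

## 6. Conclusion

Sampling from the optimal fair lottery can be much cheaper than estimating it. In expectation, counterfactual fairness costs $\tilde O(\sqrt T)$ in the worst case for binary decisions with a constant margin, and $O(\log T)$ on almost every instance for any number of decisions. Fairness within each run costs $T^{2/3}$ even on average.

Two questions remain open. Our constants in the logarithmic bound are far from sharp, and the instance-optimal constant is unknown. It would also be useful to attain that rate in polynomial time.

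## References

- Chen et al. Causal logistic bandits with counterfactual fairness constraints. ICML, 2025.
- Chen et al. A causal decomposition approach for fair contextual multi-armed bandits. 2026.
- Dughmi, Hartline, Kleinberg, and Niazadeh. Bernoulli factories and black-box reductions in mechanism design. STOC, 2017.
- Garivier, Ménard, and Stoltz. Explore first, exploit next: The true shape of regret in bandit problems. *Mathematics of Operations Research*, 2019.
- Huang, Zhang, and Wu. Achieving counterfactual fairness for causal bandit. AAAI, 2022.
- Huh, Bae, and Lee. Minimax optimal regret for causal logistic bandits with counterfactual fairness. arXiv:2610.01377, 2026.
- Impagliazzo, Lei, Pitassi, and Sorrell. Reproducibility in learning. STOC, 2022.
- Keane and O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.
- Łatuszyński, Kosmidis, Papaspiliopoulos, and Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 2011.
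- Lepski, Nemirovski, and Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- Nacu and Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- Plečko and Bareinboim. Causal fairness analysis. *Foundations and Trends in Machine Learning*, 2024.
- Tao. A Maclaurin type inequality. arXiv preprint, 2023.
- Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 2015.
- Zhang and Bareinboim. Fairness in decision-making: The causal explanation formula. AAAI, 2018.
- Zhang, Xu, Zhao, and Sugiyama. Generalized linear bandits: Almost optimal regret with one-pass update. NeurIPS, 2025.

## A. Proof for Section 3

We draw the data for $T$ potential exploration rounds in advance, independently of $U$ and of the data for all other rounds. The event $\mathcal E$ refers to this stream.

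### A.1. Proof of Proposition 1

*Non-parametric setting.* Fix $(i,a,d)$. The variables
$$Z_s=2\cdot\mathbf 1\{d_s=d\}\,y_s\,v_{i,a}(X_s)/P(X_s)$$
are independent with mean $\Delta_d^{(i)}(a)$. Their variance is at most $4/\gamma_1$, and $|Z_s-\mathbb EZ_s|\le3/\gamma_1$.

Let $\ell=\ln(24T^2)$. By Bernstein's inequality, with probability at least $1-2e^{-\ell}$ the sample mean $\bar Z_n$ has error at most
$$\sqrt{\frac{8\ell}{\gamma_1n}}+\frac{2\ell}{\gamma_1n}.$$
For $n\ge C$, this is at most $\epsilon_n$. Take $\hat g=\min\{1,|\bar Z_n|\}$, whose error is at most $1\le\epsilon_n$ when $n<C$. A union bound over the 12 triples and over $n\le T$ proves the claim.

*Logistic setting.* Put $\Sigma_n=\sum_{s\le n}f(X_s,d_s)f(X_s,d_s)^\top$. We use two published bounds.

- With probability at least $1-1/(2T)$, the online estimator of Zhang et al. (2025, Theorem 1) satisfies $\|\hat\theta_n-\theta\|_{\Lambda_n}\le\beta$ for all $n\le T$. Here $\Lambda_n\succeq\Sigma_n/\kappa$, and $\beta^2=\tilde O(J)$ is known. This is restated as Proposition 5 of Chen et al. (2026).
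- The matrix Chernoff bound gives $\Pr(\lambda_{\min}(\Sigma_n)\le n\gamma_2/2)\le Je^{-n\gamma_2/8}$ (Tropp, 2015, Theorem 5.1.1).

Let $n_1=8\ln(2JT^2)/\gamma_2$. With probability at least $1-1/T$, we get $\|\hat\theta_n-\theta\|_2^2\le2\kappa\beta^2/(\gamma_2n)$ for all $n_1\le n\le T$. Each $g_i$ is $\frac12$-Lipschitz in $\theta$. The plug-in estimates therefore satisfy the claim with $C=\max\{\kappa\beta^2/(2\gamma_2),n_1\}$. ∎

### A.2. Proof of Proposition 2

On $\mathcal E$ we have $|\hat\phi_{a,n}-\phi_a|\le\epsilon_n$, so
$$[l_a(0),h_a(0)]\subseteq\hat I\subseteq\{u:\phi_a(u)\le2\epsilon_n\}.$$

*Part 1.* The verdict $\{1\}$ implies $u<l_a(0)$, and the verdict $\{0\}$ implies $u>h_a(0)$. It remains to show that the verdict $\{0,1\}$ implies $\phi_a(u)\le s_0$.

This is immediate if $\hat\phi_{a,n}(u)\le-\epsilon_n$. At the deadline,
$$C/\epsilon_n^2=n\ge T(\rho_a+\epsilon_n).$$
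Hence $\epsilon_n\le\Gamma/T$, and so $\phi_a(u)\le2\epsilon_n\le s_0$.

*Part 2.* An undecided group has $|\hat\phi_{a,n}(u)|\le\epsilon_n$ and $n<T(\rho_a+3\epsilon_n)$. The first inequality gives $|\phi_a(u)|\le2\epsilon_n$. The second gives either $n<2T\rho_a$ or $n<(6T)^{2/3}C^{1/3}$.

*Part 3.* The claim is trivial unless $2\epsilon_n\le\rho_a/2$. Let $u_0$ minimize $\phi_a$, and take two points $u<u'$ of the set to the right of $u_0$. By convexity,
$$\frac{4\epsilon_n}{u'-u}\ge\frac{\phi_a(u')-\phi_a(u)}{u'-u}\ge\frac{\phi_a(u)+\rho_a}{u-u_0}\ge\frac{\rho_a}2.$$
So the part of the set to the right of $u_0$ has length at most $8\epsilon_n/\rho_a$. The left side is symmetric. ∎

### A.3. Proof of Theorem 1

Set $U_t=U$ whenever step 2 does not define it. Given the exploration stream, $U_t$ is uniform on $B$ with probability $|B|$, and uniform on its complement otherwise. Thus $U_t$ is uniform on $[0,1]$.

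Let $N\le T$ be the number of exploration rounds. Put $G_t=\mathcal E\cap\{t>N\}$ and $\eta_t=\Pr(G_t^c)$. Let $d_t(x)$ be the decision that would be played if $X_t=x$. Its law is $\bar\pi_{t,x}$.

*Part (i): exploration length.* If $N>n\ge T_0$, then some group is undecided at $(n,U)$. We bound the sum over $n$ of the probability that $\mathcal E$ holds and group $a$ is undecided.

If $\rho_a\le(C/T)^{1/3}$, Proposition 2(2) bounds this sum by $4C^{1/3}T^{2/3}=4\Gamma$. Otherwise parts 2 and 3 bound it by
$$\sum_{n<4T\rho_a}\frac{16}{\rho_a}\sqrt{\frac Cn}\le64\sqrt{\frac{CT}{\rho_a}}\le64\Gamma.$$
Adding the two groups gives
$$\sum_t\eta_t\le T\Pr(\mathcal E^c)+\mathbb E[N\mathbf 1_{\mathcal E}]\le1+T_0+128\Gamma.\tag{5}$$

*Part (ii): violation.* On $G_t$, Proposition 2(1) gives
$$\mathbf 1\{U_t<l_a(s_0)\}\le d_t(x)\le\mathbf 1\{U_t\le h_a(s_0)\}.\tag{6}$$
Taking expectations, $\bar\pi_{t,x}(1)$ lies within $\eta_t$ of $[l_a(s_0),h_a(s_0)]$. Hence $\mathrm{vio}_x(\bar\pi_{t,x})\le s_0+\eta_t$. Summing over $t$ and using (5) bounds $V$.

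*Part (iii): regret.* Suppose $\mu(x,1)\ge\mu(x,0)$; the other case is symmetric. Then
$$\mathrm{OPT}_x=\mathbb E\,\mu\big(x,\mathbf 1\{U_t\le h_a(0)\}\big).$$
On $G_t$, decision 1 is allowed whenever $U_t\le h_a(0)$. So the best allowed decision earns at least the quantity inside this expectation.

Let $b_t(x)\ge0$ be the reward gap between the best allowed decision and $d_t(x)$, with $b_t=0$ during exploration. We obtain
$$\mathrm{reg}_x(\bar\pi_{t,x})\le\eta_t+\mathbb Eb_t(x).$$
The sum $\sum_tb_t(X_t)$ is the base learner's regret on the rounds passed to it. Given $U$ and the exploration data, their contexts are i.i.d., and there are at most $T$ of them. Its expectation is therefore at most $R_0$. Together with (5), this bounds $R$.

*Part (iv): within-run violation.* On $\mathcal E$, Proposition 2 gives $|B|\le32\epsilon_{T_0}/\rho$. The event $U\in B$ has probability $|B|$ and costs at most 1 per round.

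If $U\notin B$ and $t>T_0$, the law of $U_t$ given $\mathcal F_{t-1}$ is within total variation $|B|$ of uniform. Then (6) gives $\mathrm{vio}_x(\pi_{t,x})\le s_0+|B|$. The warm-up and $\mathcal E^c$ add at most $T_0+1$, which completes the bound. ∎

## B. Proof for Section 4

The norm $\|\cdot\|_{q,r}$ is submultiplicative and bounds the function on the box of radius $r$ about $q$. Expanding $(z-p)^\alpha$ about $q$ shows that
$$\|Q\|_{q,r'}\le\|Q\|_{p,r}\quad\text{whenever }r'>0\text{ and }\|q-p\|_\infty+r'\le r.\tag{7}$$
By Hoeffding's inequality, the mean of $n$ sweeps is within $\epsilon_n$ of $p$ in every coordinate, except with probability at most $2Je^{-2\iota}\le T^{-2}$.

### B.1. Proof of Proposition 3

Write $r=10\epsilon_n$ and $\|\cdot\|=\|\cdot\|_{q,r}$.

*Part (i): the basis is correct.* Stability gives $|Q(p)-Q(q)|\le|Q(q)|/9$. Every $Q\in\mathcal Q$ therefore has the same sign, possibly zero, at $p$ and $q$. This includes the entries $\Delta_d^{(i)}(a)$, so one tableau (2) represents the program at both points.

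The program at $p$ is feasible and bounded, and its constraint matrix has full row rank. It thus has a primal and dual feasible basis. By Cramer's rule, basic variables and reduced costs are, up to sign, ratios of minors of (2). Hence the same bases are primal and dual feasible at $p$ and at $q$. So $F$ is defined and $F(p)$ is optimal.

*Part (ii): the Taylor coefficients.* Each coordinate $F_d$ is zero or equals $\pm Q/Q'$, with $Q,Q'\in\mathcal Q$ and $Q'(q)\ne0$. If $Q(q)=0$, stability forces the whole series of $Q$ to vanish.

Otherwise $F_d=F_d(q)(1+e)/(1+e')$ with $\|e\|,\|e'\|\le1/9$. In every case, the geometric series gives
$$\|F_d-F_d(q)\|\le\frac{2/9}{8/9}F_d(q)=\frac{F_d(q)}4.\tag{8}$$
Since $\sum_dF_d\equiv1$, we also have $\sum_d\hat F_d=1$.

*Part (iii): the bias.* By Lemma 1(1) and independence across coordinates, $\mathbb E\hat F$ is the Taylor polynomial of $F$ of degree $\iota$, evaluated at $p$. Since $\|p-q\|_\infty\le r/10$, (8) yields
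$$\|\mathbb E\hat F-F(p)\|_1\le10^{-\iota}/4\le T^{-2}.\tag{9}$$

*Part (iv): nonnegativity.* Let $\mathcal E'$ be the event that the mean of the fresh sweeps is within $\epsilon_n$ of $p$. On $\mathcal E'$, Lemma 1(3) with $s=2\epsilon_n$ gives $|H_{j,k}|\le r^k$ for all $k\le\iota$. By (8), $\hat F_d\ge\frac34F_d(q)\ge0$, so $\hat\pi=\hat F$ on $\mathcal E'$.

Lemma 1(2) gives $\mathbb EH_{j,k}^2\le r^{2k}$. Independence, Minkowski's inequality and (8) then give $(\mathbb E\|\hat F\|_1^2)^{1/2}\le5/4$. By Cauchy–Schwarz,
$$\mathbb E\|\hat\pi-\hat F\|_1\le\tfrac94\Pr(\mathcal E'^c)^{1/2}\le\frac9{4T}.$$
Combining this with (9) finishes the proof. ∎

### B.2. Proof of Proposition 4

Let $h$ be a nonzero univariate polynomial of degree at most 4, with complex roots $\zeta$. Then $h'/h=\sum_\zeta(u-\zeta)^{-1}$. So $|h'(u)|>\lambda|h(u)|$ forces $u$ to lie within $4/\lambda$ of a root, and such $u$ form a set of length at most $32/\lambda$. For $h\equiv0$, the strict inequality never holds.

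Apply this along each coordinate to each partial derivative of order at most 3 of each $Q\in\mathcal Q$, including $Q$ itself. Outside an event of probability $32\nu J(J+1)^3|\mathcal Q|/\lambda$, induction on $|\alpha|$ gives
$$|\partial^\alpha Q(p)|\le\lambda^{|\alpha|}|Q(p)|\quad\text{for all }\alpha\text{ and }Q.$$
Hence $\|Q-Q(p)\|_{p,s}\le(e^{J\lambda s}-1)|Q(p)|$.

For $s\le1$, choose $\lambda=1/(11Js)$. Since $e^{1/11}-1<1/10$, we get $r(p)\ge s$ outside an event of probability $Ds$. For $s>1$, the claim is trivial. ∎

### B.3. Proof of Theorem 2

If $T<\tau\iota$, (4) is trivial. Otherwise $\iota\le n_{\max}\le T$. Draw the sweeps of steps 1 and 2 from independent streams. Let $\mathcal E$ be the event that $\|q-p\|_\infty\le\epsilon_n$ for all $n\le n_{\max}$ in the first stream. It has probability at least $1-1/T$.

*Part (i): stopping.* Suppose $11\epsilon_n<r(p)$. On $\mathcal E$,
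$$\|Q-Q(q)\|_{q,10\epsilon_n}\le\|Q-Q(p)\|_{q,10\epsilon_n}\le\frac{|Q(p)|}{10}\le\frac{|Q(q)|}9.$$
The first inequality drops a constant term, the second follows by (7), and the third uses $|Q(q)|\ge\frac9{10}|Q(p)|$.

Thus, on $\mathcal E$, step 1 ends by $\bar n=\min\{n^*,n_{\max}\}$, where
$$n^*=\lfloor121\iota/r(p)^2\rfloor+1,$$
with $n^*=\infty$ if $r(p)=0$. Step 3 is then reached only if $n^*>n_{\max}$. The total length $N$ of the sweeps satisfies $\mathbb E\min\{N,T\}\le1+2\tau\bar n$.

*Part (ii): the final lottery.* Let $\hat\pi_x$ be the output for context $x$, letting the sweeps run past $T$ if necessary. Let $\ell_x$ denote either $\mathrm{reg}_x$ or $\mathrm{vio}_x$. Since $\pi_{t,x}=\hat\pi_x$ for $t>N$,
$$\sum_t\ell_x(\bar\pi_{t,x})\le\mathbb E\min\{N,T\}+T\,\ell_x(\mathbb E\hat\pi_x).\tag{10}$$

Condition on a first stream in $\mathcal E$. If step 2 is used, Proposition 3 shows that the conditional mean of $\hat\pi_x$ has loss at most $3/T$.

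If step 3 is used, rewards are accurate to $\epsilon_{n_{\max}}$ and the $g_i$ to $2\epsilon_{n_{\max}}$. The optimal fair lottery is then feasible for the relaxed program. The output therefore has loss at most $4\epsilon_{n_{\max}}\le4\tau\bar n/T$.

By convexity of $\ell_x$, the right side of (10) is at most $6\tau\bar n+5$. This proves (4).

*Part (iii): the consequences.* Proposition 4 for the uniform distribution gives $r(p)>0$ almost everywhere, which proves statement 1. For statement 2, apply
$$\mathbb E\min\{b_1/r(p)^2,b_2\}\le\int_0^{b_2}D\sqrt{b_1/y}\,dy=2D\sqrt{b_1b_2}$$
with $b_1=\tau\iota$ and $b_2=(\tau\iota)^{1/3}T^{2/3}$. ∎

### B.4. Proof of Theorem 3

Each $Q\in\mathcal Q$ is analytic on the connected set $\Omega$. It therefore vanishes identically or only on a null set. Identically zero functions satisfy the inequality in Definition 1. For the others, $\|Q-Q(p)\|_{p,r}\to0$ as $r\to0$. Hence $r(p)>0$ for almost every $p$.

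For such $p$ and all large $T$, we have $n^*\le T$, so step 3 is not reached on $\mathcal E$. The proof of Proposition 3, and the remaining steps of parts (i) and (ii) of Appendix B.3, use only analyticity. They give $R+V=O(\tau\iota/r(p)^2)$, where $\tau$ is now the expected sweep length.

In the logistic setting, Assumption 3 provides $J$ pairs $(x_j,d_j)$ with $P(x_j)>0$ and linearly independent features. The map
$$\theta\mapsto\big(\sigma(f(x_j,d_j)^\top\theta)\big)_{j\le J}$$
is an analytic bijection from $\mathbb R^J$ to $(0,1)^J$ with an analytic inverse. It thus preserves null sets, and $\mu$ and $\Delta$ are analytic in $p$. A sweep waits for each $x_j$ in turn and plays $d_j$, which takes $\sum_j1/P(x_j)$ rounds in expectation. ∎

## C. Proof for Section 5

Here the context is the group. The indirect and spurious effects vanish, and the only constraint that can bind is $\langle\pi,g\rangle\le1/4$, where $g(d)=|\mu(0,d)-\mu(1,d)|$.

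In every instance below, decision 0 is fair and is the best decision for group 1, beating decision 1 by at least $1/8$. The pair $(a,d)=(1,1)$ is therefore played at most $8R$ times in expectation.

Suppose two instances differ only in $\mu(1,1)$, by $\epsilon$, with both values in $[1/8,7/8]$. One observation of that pair has divergence at most $10\epsilon^2$. Let $\mathbb P,\mathbb P'$ be the laws of the two runs. The chain rule and data processing (Garivier et al., 2019) give, for any $[0,1]$-valued function $Z$ of the run,
$$\mathrm{kl}(\mathbb EZ,\mathbb E'Z)\le\mathrm{KL}(\mathbb P\|\mathbb P')\le80\epsilon^2R,\tag{11}$$
where $R$ is the regret in the first instance.

### C.1. Proof of Theorem 4(1)

Let $\epsilon=\frac18\min\{(\rho T)^{-1/2},T^{-1/3}\}$. Set
$$\mu(0,0)=\tfrac38,\qquad\mu(1,0)=\tfrac58-\rho,\qquad\mu(0,1)=\tfrac58.$$
Let $\mu(1,1)$ be $\frac38$ in the first instance and $\frac38-\epsilon$ in the second. Both have margin $\rho$. Suppose that $R+V\le\epsilon T/32$ in both.

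Put $Z=\frac1T\sum_t\pi_{t,0}(0)$ and $\beta=\epsilon/(\epsilon+\rho)\ge\epsilon$. In the first instance decision 1 is fair, so $R\ge T\,\mathbb EZ/8$. Thus $\mathbb EZ\le\beta/4$. In the second,
$$V\ge\tfrac T2\big(\epsilon-(\epsilon+\rho)\mathbb E'Z\big),$$
so $\mathbb E'Z\ge15\beta/16$.

Since $\mathrm{kl}(u,v)\ge(\sqrt u-\sqrt v)^2$, (11) gives $\beta/5\le\frac52\epsilon^3T$. Equivalently, $\epsilon^2(\epsilon+\rho)T\ge2/25$. By the choice of $\epsilon$, the left side is at most $9/512$, a contradiction. ∎

### C.2. Proof of Theorem 4(2)

Take the box of half-width $\eta=10^{-3}$ about the point
$$\big(\mu(0,d),\mu(1,d)\big)=\begin{cases}(\frac12,\frac12)&d=0,\\(\frac34,\frac14)&d=1,2,\\(\frac14,\frac14)&d\ge3.\end{cases}\tag{12}$$
The margin is at least $1/4-2\eta$ throughout.

*Part (i): reduced costs.* For $d=1,2$, let
$$\lambda_d=\frac{\mu(0,d)-\mu(0,0)}{g(d)-g(0)}\in[0.494,0.509],\qquad\lambda=\max\{\lambda_1,\lambda_2\}.$$
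The numbers $\delta_d=\mu(0,0)+\lambda(g(d)-g(0))-\mu(0,d)$ are nonnegative for all $d$. They vanish at decision 0 and at a decision attaining $\lambda$. Mixing these two so that the constraint is tight shows that
$$\mathrm{OPT}_0=\mu(0,0)+\lambda\big(\tfrac14-g(0)\big)\ge0.621.$$

Let $w=\frac1T\sum_t\bar\pi_{t,0}$ and $L=R+V$. Then
$$\sum_dw_d\delta_d=\mathrm{OPT}_0-\langle w,\mu(0,\cdot)\rangle+\lambda\big(\langle w,g\rangle-\tfrac14\big)\le\frac{2L}T.\tag{13}$$
Also $\langle w,\mu(0,\cdot)\rangle\le0.501+(w_1+w_2)/4$, so
$$w_1+w_2\ge0.48-8L/T.\tag{14}$$

*Part (ii): a hidden tie.* Among the means of decisions 0, 1 and 2, fix the five other than $v=\mu(1,1)$ within $\eta/100$ of their centers. At $v=1/4$ we have $|\lambda_1-\lambda_2|\le\eta/5$, and $\partial\lambda_1/\partial v\ge0.9$ throughout the box. Hence $\lambda_1=\lambda_2$ at some $v_0$ within $\eta/2$ of $1/4$.

For $0<\epsilon\le\eta/2$, consider the instances $v=v_0\pm\epsilon$, marked by superscripts. We have $\delta_2^+\ge0.4\epsilon$ and $\delta_1^-\ge0.4\epsilon$. By (13),
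$$w_2^+\le\frac{5L^+}{\epsilon T},\qquad w_1^-\le\frac{5L^-}{\epsilon T}.$$
If $L^+\le\epsilon T/100$, then (14) gives $w_1^+\ge1/3$. In that case, (11) and the inequality $\mathrm{kl}(u,u')\ge u\ln(1/u')-\ln2$ give
$$320\epsilon^2L^+\ge\tfrac13\ln\frac{\epsilon T}{5L^-}-\ln2.\tag{15}$$

*Part (iii): the three bounds.* If also $L^-\le\epsilon T/100$, the right side of (15) exceeds $0.3$. In all cases, therefore,
$$L^++L^-\ge\min\Big\{\frac{\epsilon T}{100},\frac1{1100\epsilon^2}\Big\}.$$
Taking $\epsilon=\frac\eta2T^{-1/3}$ gives the worst-case bound.

Integrating over $0<\epsilon\le\frac\eta2T^{-1/3}$ gives $\Omega(T^{1/3})$. The restriction on the five other means has constant probability, so the average-case bound follows.

Finally, fix $\epsilon$ and suppose $L^-=O(T^b)$. Either $L^+>\epsilon T/100$ or (15) holds, so $L^+=\Omega(\log T)$. The instances marked $+$ contain an open set. ∎

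### C.3. Proof of Theorem 5

Use the box (12) with decisions 0 and 1 only. For group 0, the optimal probability of decision 1 is
$$h=\frac{1/4-g(0)}{g(1)-g(0)}.$$
Let $Z=\frac1T\sum_t\pi_{t,0}(1)$ and $L=R+V^{\rm run}$. Then $V^{\rm run}\ge\frac T5\mathbb E[Z-h]_+$ and $R\ge\frac T{10}[h-\mathbb EZ]_+$. Hence
$$\mathbb E|Z-h|=2\mathbb E[Z-h]_++(h-\mathbb EZ)\le10L/T.$$

Raise $\mu(1,1)$ by $\epsilon$ within the box, and mark the new instance by primes. Then $h'-h\ge0.9\epsilon$. If $R\le1/(160\epsilon^2)$, then (11) and Pinsker's inequality put the two runs within total variation $1/2$. It follows that $\mathbb E|Z-h|+\mathbb E'|Z-h'|\ge0.45\epsilon$. We have shown that
$$R>\frac1{160\epsilon^2}\qquad\text{or}\qquad L+L'\ge\frac{\epsilon T}{25}.\tag{16}$$

For the first claim, take $\epsilon=\eta T^{-1/3}$. Then $L+L'=\Omega(T^{2/3})$ whenever both instances lie in the box. This holds for at least half of the box, and integrating gives the claim.

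For the second, take $\epsilon=\eta/\sqrt{\bar R}$, which excludes the first alternative in (16). The two within-run violations then sum to at least
$$\frac{\eta T}{25\sqrt{\bar R}}-2\bar R.$$
This is $\Omega(T/\sqrt{\bar R})$ when $\bar R\le c_0T^{2/3}$ and $c_0$ is small enough. ∎
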